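# When can the recession terms be omitted in optimality conditions for convex semi-infinite problems with conic index sets?

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex problems with one semi-infinite constraint, whose index runs over a pointed polyhedral cone $K$ and whose quadratic part in the index has a fixed matrix $D$, copositive on $K$. The optimality criterion of Kostyukova, Tchemisova and Kurdina for these problems contains extra terms generated by the zeros of $D$. We ask for which pairs $(D,K)$ these terms can be omitted, whatever the remaining data are. When $K$ is the nonnegative orthant, this happens exactly when the supports of the minimal zeros obey two exchange rules. For cones given by linear inequalities, the question is $\Pi_2^p$-hard, even if the zeros form three given rays. With at most two given rays, it is decidable in polynomial time.

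**Keywords** Semi-Infinite Programming (SIP), optimality conditions, copositive matrix, minimal zero, convex hull, polynomial hierarchy.

**AMS 2010 subject classifications** 90C34, 90C46, 90C20, 90C60, 15B48.

## 1. Introduction

A problem of Semi-Infinite Programming (SIP) has finitely many variables and one constraint for each element of an infinite index set. For a convex problem with continuous data, a compact index set and a Slater point, optimality is certified by finitely many active constraints. If the index set is unbounded, the active constraints may not suffice (see [5]).

Kostyukova, Tchemisova and Kurdina [10] studied constraints that are quadratic in an index $t$ from a polyhedral cone $K$, with a fixed matrix $D$ such that $t^TDt\ge0$ on $K$. Their optimality criterion needs no constraint qualification. In return, it contains additional terms built from directions $\tau\in K$ with $\tau^TD\tau=0$, which we call *recession terms*. An example in [10] shows that these terms can be necessary. The same paper names two cases in which they can be dropped: $D$ is strictly copositive on $K$, or $D$ is positive semidefinite.

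Here we determine how far this list can be extended. We call $(D,K)$ *regular* if the recession terms can be dropped for all choices of the other data. On the orthant, we complete the list by a combinatorial criterion. On general pointed cones, we prove that recognizing regularity is $\Pi_2^p$-hard. Hence, unless the polynomial hierarchy collapses, no exact criterion can be checked in polynomial time, even if copositivity tests are free.

Regularity turns out to be equivalent to closedness of the convex hull of the epigraph of the quadratic form on $K$. Asymptotic terms in closed convex hulls of general functions were studied by Benoist and Hiriart-Urruty [1]. They vanish under superlinear growth, which here means strict copositivity. Systems that have multipliers for every objective were characterized by Pataki [13] in the semidefinite case, and by Kostyukova, Tchemisova and Dudina [9] in the copositive case. In linear SIP, this role is played by the Farkas–Minkowski property and its local version [5, 14]. Regularity is a weaker requirement (see the end of Section 3).

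Our criterion uses Hildebrand's minimal zeros [7]. The closest complexity results known to us are the coNP-completeness of copositivity, due to Murty and Kabadi [12], and the $\Sigma_2^p$-completeness of the existence of an evolutionarily stable strategy, due to Conitzer [2].

Section 2 states the problem, and Section 3 gives equivalent forms of regularity. Section 4 treats the orthant. Section 5 treats general cones and contains the lower bound. Examples and conclusions follow in Sections 6 and 7. An auxiliary solvability result is proved in the Appendix.

## 2. Problem statement

Throughout, $K=\{t\in\mathbb R^p: Bt\le0\}$ is a **pointed** cone, $D$ is a symmetric matrix, and
$$q(t):=\tfrac12t^TDt\ge0\quad\forall t\in K.$$
Given a positive semidefinite $W\in\mathbb R^{n\times n}$, a matrix $A\in\mathbb R^{n\times p}$ and vectors $d,c$, consider the problem
$$\min_{x,\rho}\ \tfrac12x^TWx+d^Tx-\rho\quad\text{s.t.}\quad \rho\le q(t)+(c-A^Tx)^Tt\quad\forall t\in K. \tag{1}$$
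This is problem (37) of [10], with the positive weight of $\rho$ scaled to one. Define
$$\Delta K=\{\tau\in K:q(\tau)=0\},\qquad C=\operatorname{conv}\Delta K,\qquad U=\{u:u^T\tau\le0\ \ \forall\tau\in\Delta K\},$$
$$\varphi(u)=\sup_{t\in K}\,(u^Tt-q(t)),\qquad M(u)=\{t\in K:u^Tt-q(t)=\varphi(u)\}.$$
The elements of $\Delta K$ are called *zeros*. For $u\in U$ and $\tau\in\Delta K$, set
$$C(u)=C\cap u^\perp,\qquad P(u)=\operatorname{conv}M(u)+C(u),\qquad F(\tau)=\{t\in K:t^TD\tau=0\}.$$

We use three known facts.

**(P1)** For $t\in K$ and $\tau\in\Delta K$, we have $t^TD\tau\ge0$ [10, (25)]. Thus $F(\tau)$ is a face of $K$.

**(P2)** If $u\in U$, then $M(u)\neq\emptyset$. Otherwise $\varphi(u)=+\infty$ (see [4] and [11, Lemma 3]).

**(P3)** For a face $G$ of $K$, let $N(G,u)=\{t\in G: Dt-u\perp G\}$. If $t\in M(u)$ lies in the relative interior $\operatorname{ri}G$, then $t\in N(G,u)\subset M(u)$.

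Fact (P3) holds because a quadratic function on $\operatorname{span}G$ takes the same value at all its stationary points. It shows that $M(u)$ is a finite union of polyhedra $N(G,u)$. A recession direction $z$ of such a polyhedron satisfies $z\in G$ and $Dz\perp G$, so $z\in\Delta K\cap u^\perp$. Since $M(0)=\Delta K$, the cone $C$ is polyhedral. Moreover, $P(u)$ is a pointed polyhedron with recession cone $C(u)$. The extreme rays of $C$ are spanned by zeros, which we call *extreme zeros*.

Let $(x^0,\rho^0)$ be feasible in (1), with $u=A^Tx^0-c$ and $\rho^0=-\varphi(u)$. Then $M(u)$ is the set of active indices. By [10, Theorem 3], this point is optimal if and only if
$$Wx^0+d+A(t+z)=0\quad\text{for some } t\in\operatorname{conv}M(u),\ z\in C(u). \tag{2}$$
The vector $z$ collects the recession terms.

**Definition.** The pair $(D,K)$ is *regular* if, for all $n,W,d,A,c$, every optimal solution of (1) satisfies (2) with $z=0$.

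Our aims are:

- to express regularity in terms of $D$ and $K$ alone;
- to describe all regular pairs with $K=\mathbb R^p_+$;
- to bound from below the complexity of recognizing regularity for general $K$.

## 3. Equivalent formulations

**Theorem 1**

*The following statements are equivalent:*

*(a) the pair $(D,K)$ is regular;*

*(b) the set $\mathcal E=\operatorname{conv}\{(t,r):t\in K,\ r\ge q(t)\}$ is closed;*

*(c) $P(u)=\operatorname{conv}M(u)$ for all $u\in U$;*

*(d) $M(u)\cap F(\tau)\ne\emptyset$ for every extreme zero $\tau$ and every $u\in U\cap\tau^\perp$.*

*Proof.* (a)⇒(b). Let $(t,r)\in\operatorname{cl}\mathcal E$, so that $t\in K$. By Proposition 1 (see Appendix), problem (1) with $n=p$, $A=I$, $W=0$, $c=0$, $d=-t$ has an optimal solution $(u,-\varphi(u))$. By regularity, $t$ is a convex combination $\sum\lambda_it^i$ of points $t^i\in M(u)$. The inequality $r\ge u^Tt-\varphi(u)$ is valid on $\operatorname{cl}\mathcal E$. Hence
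$$\sum\lambda_iq(t^i)=u^Tt-\varphi(u)\le r,$$
and $(t,r)\in\mathcal E$.

(b)⇒(c). For each zero $\tau$, the closed convex set $\mathcal E$ contains the ray $\mathbb R_+(\tau,0)$. Therefore $\mathcal E+(C\times\{0\})=\mathcal E$. For $t\in\operatorname{conv}M(u)$ and $z\in C(u)$, the point $(t+z,\,u^Tt-\varphi(u))$ thus belongs to $\mathcal E$. It lies on the supporting hyperplane $\{(t',r):r=u^Tt'-\varphi(u)\}$, so it is a convex combination of points of the epigraph on this hyperplane. This gives $t+z\in\operatorname{conv}M(u)$.

(c)⇒(a) follows from (2).

For the remaining implications, recall that a pointed polyhedron is the convex hull of its vertices and unbounded edges [8]. Note also that, for a zero $\tau$ with $u^T\tau=0$,
$$u^T(v+s\tau)-q(v+s\tau)=u^Tv-q(v)-s\,v^TD\tau. \tag{3}$$

(c)⇒(d). Choose a linear function that exposes the ray $\mathbb R_+\tau$ in $C(u)$. The face of $P(u)$ on which it is maximal has recession cone $\mathbb R_+\tau$, so $P(u)$ has an edge $v+\mathbb R_+\tau$. By (c), this edge is the convex hull of its points from $M(u)$. It therefore contains at least two such points. By (3), $v^TD\tau=0$, and these points lie in $F(\tau)$.

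(d)⇒(c). Every vertex of $P(u)$ belongs to $M(u)$. In view of (3), it suffices to prove that $v^TD\tau=0$ for each unbounded edge $e=v+\mathbb R_+\tau$ of $P(u)$.

Choose $g$ such that $e$ is the set of maximizers of $g^Tt$ on $P(u)$. Then $g$ exposes $\mathbb R_+\tau$ in the face $C(u)$ of $C$. So $\tau$ is an extreme zero, and $u+\varepsilon g\in U\cap\tau^\perp$ for small $\varepsilon>0$.

Take $\varepsilon_k\downarrow0$ and $t^k\in M(u+\varepsilon_kg)\cap F(\tau)$. Comparing $t^k$ with $v\in M(u)$ gives $g^Tt^k\ge g^Tv$. After passing to a subsequence, all $t^k$ lie in $\operatorname{ri}G$ for one face $G\subset F(\tau)$. The polyhedron
$$\{(t,\varepsilon):t\in N(G,u+\varepsilon g),\ g^Tt\ge g^Tv\}$$
contains all $(t^k,\varepsilon_k)$. Its projection to the $\varepsilon$-axis is closed, so it contains a point $(t^0,0)$. By convexity and (P3),
$$t^0+\frac{\varepsilon_k}{\varepsilon_1}(t^1-t^0)\in N(G,u+\varepsilon_kg)\subset M(u+\varepsilon_kg).$$
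In the limit, $t^0\in M(u)$. As $g^Tt^0\ge g^Tv$, we have $t^0\in e$. Finally, $t^0\in F(\tau)$ gives $v^TD\tau=0$. $\square$

We add three remarks.

1. By (b), if $(D,K)$ is regular, then so is $(D,G)$ for every face $G$ of $K$.
2. By (d), the pair is regular if $F(\tau)=K$ for all zeros $\tau$. This covers both cases named in [10]. On the orthant, it is the class of *copositive-plus* matrices [3], defined by $D\tau=0$ for all zeros.
3. Let $A=I$, $c=0$, and let $\tau\ne0$ be a zero. The inequality $\tau^Tx\le0$ is valid for (1) and tight at the origin. It follows from no finite subsystem, since such a subsystem admits every $x$ once $\rho$ is small enough. So even the local Farkas–Minkowski property fails, whether or not $(D,K)$ is regular.

## 4. On regularity over the nonnegative orthant

### 4.1. The exchange criterion

Let $K=\mathbb R^p_+$. A nonzero zero is *minimal* if its support is inclusion-minimal among the supports of nonzero zeros. We use the following facts from [7].

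- If $\tau$ is a zero with support $S$, then the principal submatrix $D_S$ is positive semidefinite and $D\tau$ vanishes on $S$.
- Such a zero is minimal if and only if $\ker D_S$ is one-dimensional.
- Every zero is a sum of minimal zeros.

Consequently, the minimal zeros are exactly the extreme zeros.

Let $\mathcal B$ be the family of supports of minimal zeros. A set $S\in\mathcal B$ determines its zero $\tau$ up to scaling, and we put
$$J(S)=\{k:(D\tau)_k>0\}.$$
This set is disjoint from $S$. We write $S-i+k$ for $(S\setminus\{i\})\cup\{k\}$.

**Theorem 2**

*For a copositive matrix $D$, the pair $(D,\mathbb R^p_+)$ is regular if and only if every $S\in\mathcal B$ satisfies the following two conditions:*

*(E1) for each $k\in J(S)$, there is $i\in S$ with $S-i+k\in\mathcal B$;*

*(E2) if $k,l\in J(S)$ are distinct, $i,j\in S$ are distinct, and both $S-i+k$ and $S-j+l$ belong to $\mathcal B$, then $S-i-j+k+l\in\mathcal B$.*

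We begin with some preparation.

**Lemma 1**

*Let $S\in\mathcal B$ and $k\in J(S)$. There is at most one zero $\sigma$ with $\sigma_k=1$ and $\operatorname{supp}\sigma\subset S+k$. If it exists, it is minimal.*

*Proof.* Let $\tau$ be a zero with support $S$, and let $\sigma,\sigma'$ be two zeros as in the statement. Their difference is supported in $S$, so
$$0\le q(\sigma-\sigma')=-\sigma^TD\sigma'\le0.$$
Hence $\sigma=\sigma'+a\tau$ for some $a$, and $0=q(\sigma)=a(D\tau)_k$ gives $a=0$. In a decomposition of $\sigma$ into minimal zeros, some summand has a positive $k$-th coordinate. By uniqueness, it is proportional to $\sigma$. $\square$

Suppose that (E1) holds. Fix $S\in\mathcal B$, its zero $\tau$, and $J=J(S)$. For $k\in J$, let $\sigma^k$ be the zero from Lemma 1, and write its support as $S-i(k)+k$. The vector $D\sigma^k$ vanishes on this support. From $\tau^TD\sigma^k=(D\tau)_k$ we get
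$$\nu_k:=(D\sigma^k)_{i(k)}=(D\tau)_k/\tau_{i(k)}>0.$$

Define the linear map $\pi t=t-\sum_{k\in J}t_k\sigma^k$. Expanding $q(\pi t)$, we obtain for all $t\in\mathbb R^p$
$$q(t)-q(\pi t)=\sum_{k\in J}\sum_{i\notin J}(D\sigma^k)_i\,t_it_k+\sum_{k,l\in J,\ k<l}\gamma_{kl}\,t_kt_l, \tag{4}$$
where
$$\gamma_{kl}=(D\sigma^l)_k+(D\sigma^k)_l-(\sigma^l)^TD\sigma^k=(D\sigma^l)_k-\nu_k\,\sigma^l_{i(k)}. \tag{5}$$

*Proof of Theorem 2.*

*Sufficiency.* We first show that all coefficients in (4) are nonnegative. For the first sum, this is (P1). Take distinct $k,l\in J$, and put $i=i(k)$, $j=i(l)$. If $i=j$, then $\sigma^l_i=0$, and (5) gives $\gamma_{kl}\ge0$. If $i\ne j$, put
$$\bar t=a\sigma^k+a'\sigma^l-\tau,\qquad a=\tau_j/\sigma^k_j>0,\quad a'=\tau_i/\sigma^l_i>0.$$
Then $\bar t_i=\bar t_j=0$ and $\pi\bar t=-\tau$, so (4) yields $q(\bar t)=\gamma_{kl}aa'$. The vector $\bar t$ is supported in $S-i-j+k+l$, where $D$ is positive semidefinite by (E2). Thus $\gamma_{kl}\ge0$ in this case too.

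Now let $u\in U\cap\tau^\perp$ and $t\in M(u)$. The vector $\pi t$ vanishes on $J$ and agrees with $t$ outside $S\cup J$. Hence $t'=\pi t+s\tau$ belongs to $F(\tau)$ for large $s$. Moreover,
$$q(t')=q(\pi t)\le q(t),\qquad u^Tt'=u^Tt-\sum_{k\in J}t_k\,u^T\sigma^k\ge u^Tt.$$
So $t'\in M(u)\cap F(\tau)$, and Theorem 1(d) holds.

*Necessity of (E1).* All principal submatrices of $D$ are regular, by the first remark in Section 3. Take $S\in\mathcal B$ with zero $\tau$, take $k\in J(S)$, and restrict $D$ to the coordinates $S+k$.

Suppose that no zero has a positive $k$-th coordinate. Then the unit vector $u=e_k$ lies in $U\cap\tau^\perp$. The function $u^Tt-q(t)$ is nonpositive on $F(\tau)=\{t\ge0:t_k=0\}$ and positive at small positive multiples of $e_k$. This contradicts Theorem 1(d).

By Lemma 1, there is therefore a minimal zero $\sigma$ with support $S'$, where $k\in S'\subset S+k$. Since $\tau^TD\sigma>0$, some $i\in S$ belongs to $J(S')$. The same argument for $(S',i)$ gives a minimal zero $\omega$ with $\omega_i>0$ and $\operatorname{supp}\omega\subset S'+i\subset S+k$.

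As $\sigma_i=0$, the zero $\omega$ is not proportional to $\sigma$. Lemma 1 gives $\omega_k=0$, so $\omega$ is proportional to $\tau$. Thus $S\subset S'+i$, that is, $S'=S-i+k$.

*Necessity of (E2).* Let $i=i(k)\ne j=i(l)$, and restrict $D$ to the coordinates $S+k+l$. The objects $C,U,\varphi,M,F$ now refer to this restriction.

*Step 1: there is a minimal zero $\omega$ with $\omega_k,\omega_l>0$, $\omega_j=0$ and $|\operatorname{supp}\omega|=|S|$.*

The vector $y=\sigma^k-(\sigma^k_j/\tau_j)\tau$ is supported in $S-j+k$ and satisfies $y_k=1$, $q(y)<0$. For large $s$ we have $y+s\sigma^l\ge0$, so
$$0\le q(y+s\sigma^l)=q(y)+s(D\sigma^l)_k.$$
Hence $k\in J(S-j+l)$. Condition (E1) gives a minimal zero $\omega$ with $\omega_k>0$, $\omega_j=0$ and support of size $|S|$. If $\omega_l=0$, then $\omega$ is proportional to $\sigma^k$ by Lemma 1. This is impossible because $\sigma^k_j>0$.

*Step 2: $C\subset\operatorname{span}\{\tau,\sigma^k,\sigma^l\}$.*

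Let $\tau$ and a minimal zero $\tau'$ generate a two-dimensional face of $C$. Suppose that $\tau'_k,\tau'_l>0$. Choose $u\in U$ such that $C(u)$ is this face, and put $g=\tau'_le_k-\tau'_ke_l$.

Since $g$ is orthogonal to $\tau$ and $\tau'$, we have $u+\varepsilon g\in U\cap\tau^\perp$ for small $|\varepsilon|$. The vector $g$ is also orthogonal to $F(\tau)=\{t\ge0:t_k=t_l=0\}$. Therefore Theorem 1(d) gives
$$\varphi(u+\varepsilon g)=\varphi(u)\quad\text{for small }|\varepsilon|. \tag{6}$$

On the other hand, Theorem 1(d) provides $v\in M(u)\cap F(\tau')$. By (3), $t=v+\tau'\in M(u)$. Since $t_k>0$, we have $(Dt-u)_k=0$. Choose a small $\varepsilon\ne0$ with $\varepsilon g^Tt\ge0$. For a sufficiently small $\delta\ne0$ with the sign of $\varepsilon$, the point $t+\delta e_k$ is nonnegative, and
$$(u+\varepsilon g)^T(t+\delta e_k)-q(t+\delta e_k)=\varphi(u)+\varepsilon g^Tt+\varepsilon\delta\tau'_l-\tfrac12\delta^2D_{kk}>\varphi(u).$$
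This contradicts (6).

So $\tau'_k\tau'_l=0$, and by Lemma 1, $\tau'$ is proportional to $\sigma^k$ or $\sigma^l$. A pointed polyhedral cone of dimension at least two lies in the span of its two-dimensional faces through any given extreme ray. This completes Step 2.

Now $\omega=a\tau+\omega_k\sigma^k+\omega_l\sigma^l$ for some $a$. Hence $(D\omega)_i=\omega_k\nu_k>0$, which forces $\omega_i=0$. The support of $\omega$ is thus contained in $S-i-j+k+l$ and has the same size. This proves (E2). $\square$

### 4.2. Consequences of the criterion

The first consequence limits how far a regular matrix can be from the copositive-plus class.

**Corollary 1**

*If $(D,\mathbb R^p_+)$ is regular, then $D$ is the sum of a copositive-plus matrix and a symmetric entrywise nonnegative matrix.*

*Proof.* We use induction on $p$. If all sets $J(S)$ are empty, then $D$ is copositive-plus. Otherwise, fix $S$ and $\tau$ with $J=J(S)\neq\emptyset$, and let $T$ be the complement of $J$. By induction, $D_T=D_0+D_1$, where $D_0$ is copositive-plus and $D_1$ is nonnegative. We regard $\tau$ and $\pi t$ as vectors in $\mathbb R^T$.

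Since $\tau$ is a zero of $D_0$, we have $D_0\tau=0$, and then $D_1\tau=D_T\tau=0$. So the rows and columns of $D_1$ indexed by $S$ vanish, and $\pi^TD_1\pi$ is nonnegative.

For $t\ge0$ and large $s$, we have $\pi t+s\tau\ge0$. Together with $D_0\tau=0$, this shows that $\pi^TD_0\pi$ is copositive-plus. Finally, $D-\pi^TD_T\pi$ is nonnegative by (4). $\square$

**Corollary 2**

*Among rational copositive matrices, deciding whether $(D,\mathbb R^p_+)$ is regular is coNP-complete.*

*Proof.* A set $S$ belongs to $\mathcal B$ exactly when $\ker D_S$ is spanned by one positive vector. Hence a given violation of (E1) or (E2) can be checked in polynomial time.

For hardness, we use a reduction in the style of [12]. Given integers $a_1,\dots,a_m$, consider the form
$$\sum_{i=1}^m\big(t_i\bar t_i+(t_i+\bar t_i-t_0)^2\big)+\Big(\sum_{i=1}^m a_i(t_i-\bar t_i)\Big)^2+t_*^2+t_*t_0$$
in $2m+2$ nonnegative variables. It has a nonzero zero if and only if the $a_i$ can be split into two groups of equal sum. If there is no such zero, the pair is regular. Otherwise, the index $*$ belongs to every $J(S)$ and to no member of $\mathcal B$, so (E1) fails. $\square$

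## 5. Regularity over general polyhedral cones

### 5.1. At most two extreme zeros

**Theorem 3**

*If $(D,K)$ is regular, then*
$$K\subset F(\tau)+C+\mathbb R\tau\quad\text{for every extreme zero }\tau. \tag{7}$$
*If $C$ has at most two extreme rays, then (7) is also sufficient. In that case, given rational $B$, $D$ and rational generators of these rays, regularity can be decided in polynomial time.*

*Proof.* If (7) fails, some linear function $u^Tt$ is nonpositive on the polyhedral cone $F(\tau)+C+\mathbb R\tau$ and positive at a point of $K$. Then $u\in U\cap\tau^\perp$ and $\varphi(u)>0$, while $u^Tt-q(t)\le0$ on $F(\tau)$. So Theorem 1(d) fails.

Conversely, let $C=\mathbb R_+\tau+\mathbb R_+\sigma$, where $\sigma$ is the other extreme zero or $\sigma=0$. Let $u\in U\cap\tau^\perp$ and $t\in M(u)$. By (7), $t=t'+a\sigma+s\tau$ with $t'\in F(\tau)$ and $a\ge0$. Then $u^Tt'\ge u^Tt$, and
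$$q(t')=q(t'+s\tau)=q(t-a\sigma)=q(t)-a\,t^TD\sigma\le q(t).$$
Thus $t'\in M(u)\cap F(\tau)$, and the pair is regular.

Fourier–Motzkin elimination of the two variables $a,s$ gives an inequality description of polynomial size for the right-hand side of (7). The inclusion is then checked by linear programming. $\square$

### 5.2. A lower bound for three extreme zeros

**Theorem 4**

*Deciding whether $(D,K)$ is regular, given $B$ and $D$, is $\Pi_2^p$-hard. This holds even for instances in which $K$ is pointed, $B$ has entries in $\{0,\pm1\}$, $D$ is copositive on $K$ and has polynomially bounded integer entries, and*
$$\Delta K=\mathbb R_+e_1\cup\mathbb R_+e_2\cup\mathbb R_+e_3. \tag{8}$$

We first construct a family of pairs whose regularity amounts to a comparison of two finite sets of vectors.

Fix integers $r\ge0$ and $m\ge\max\{1,2r\}$. Let $w=(h,\alpha,b)\in\mathbb R\times\mathbb R^r\times\mathbb R^m$, and name $2r$ of the coordinates of $b$ as $y_1,\dots,y_r,s_1,\dots,s_r$. Let $K_1$ be the cone of pairs $(\eta,w)$ satisfying $0\le\eta\le h-\|b\|_\infty$ and
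$$|y_j+s_j|\le h+\alpha_j,\qquad |y_j-s_j|\le h-\alpha_j,\qquad j=1,\dots,r. \tag{9}$$
Consider the following subsets of $K_1$:
$$\Gamma_0=\{(0,1,\alpha,b):\alpha\in\{\pm1\}^r,\ b\in\{\pm1\}^m,\ y_j=\alpha_js_j,\ j=1,\dots,r\},$$
$$\Gamma_1=\{(1,1,\alpha,0):\alpha\in\{\pm1\}^r\}.$$

**Lemma 2**

*The cone $K_1$ is generated by $\Gamma_0\cup\Gamma_1$, and its face $\eta=0$ is generated by $\Gamma_0$.*

*Proof.* For $h=1$ and fixed $j$, the inequalities (9) define the tetrahedron whose vertices are the sign vectors with $y_j=\alpha_js_j$. So the section $\eta=0$, $h=1$ of $K_1$ is a product of tetrahedra and intervals, with vertex set $\Gamma_0$. Since $h>0$ on $K_1\setminus\{0\}$, the second claim follows.

Let $(\eta,w)\in K_1$ and $h'=h-\eta$. The interval
$$I_j=\big[\,|y_j+s_j|-h',\ h'-|y_j-s_j|\,\big]$$
is nonempty, because $|y_j+s_j|+|y_j-s_j|=2\max\{|y_j|,|s_j|\}\le2h'$. By (9), $\alpha_j=\alpha_j'+\alpha_j''$ with $\alpha'_j\in I_j$ and $|\alpha''_j|\le\eta$. Then
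$$(\eta,w)=(0,h',\alpha',b)+(\eta,\eta,\alpha'',0)\in\operatorname{cone}\Gamma_0+\operatorname{cone}\Gamma_1.\qquad\square$$

Choose numbers $\kappa,\Lambda>0$ and a positive semidefinite quadratic form $Q(\alpha,b)$ such that
$$\psi(\eta,w):=\Lambda h^2-Q(\alpha,b)-\kappa\eta^2$$
is positive on $\Gamma_0\cup\Gamma_1$. For a vector $v$ and $i=0,1$, put
$$\theta_i(v)=\max\Big\{0,\ \max_{(\eta,w)\in\Gamma_i}\frac{v^Tw}{\sqrt{\psi(\eta,w)}}\Big\}.$$

Let $K$ be the cone of vectors $t=(\zeta_1,\zeta_2,\zeta_3,w)$ satisfying (9) and
$$\zeta_2\ge0,\quad\zeta_3\ge0,\quad\zeta_1+\zeta_2\ge0,\quad\zeta_1+\zeta_3\ge0,\quad\|b\|_\infty\le h,\quad\|b\|_\infty\le h+\zeta_1. \tag{10}$$
This cone is pointed. It is described by $O(m)$ linear inequalities with coefficients $0,\pm1$. Define $D$ by
$$q(t)=\kappa(\zeta_1\zeta_2+\zeta_1\zeta_3+\zeta_2\zeta_3)+\Lambda h^2-Q(\alpha,b). \tag{11}$$

**Lemma 3**

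*The form (11) is nonnegative on $K$, and its zero set is (8). The pair $(D,K)$ is regular if and only if $\theta_1(v)\le\theta_0(v)$ for all $v$.*

*Proof.* The cone $K$ consists of the vectors $(\zeta,w)$ with
$$\zeta=\eta(-1,1,1)+\xi,\qquad\xi\in\mathbb R^3_+,\quad(\eta,w)\in K_1.$$
Indeed, such vectors satisfy (9) and (10). For the converse, take $\eta=\max\{0,-\zeta_1\}$. In these terms,
$$q(t)=\kappa(\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3+2\eta\xi_1)+\psi(\eta,w). \tag{12}$$

The set $\{h\ge0,\ \psi\ge0\}$ is a linear preimage of a second-order cone, and it contains $K_1$ by Lemma 2. On this set, $\sqrt\psi$ is concave and positively homogeneous, hence superadditive. In particular, $\psi>0$ on $K_1\setminus\{0\}$. Together with (12), this proves the first assertion.

Let $\ell$ be a linear function, let $\emptyset\ne\Gamma\subset\Gamma_0\cup\Gamma_1$, and put $\theta=\max\{0,\max_\Gamma\ell/\sqrt\psi\}$. By superadditivity, $\ell\le\theta\sqrt\psi$ on $\operatorname{cone}\Gamma$. Therefore
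$$\max_{\operatorname{cone}\Gamma}(\ell-\psi)=\theta^2/4, \tag{13}$$
and the maximum is attained at a multiple of an element of $\Gamma$.

We now check Theorem 1(d). Here $U=\{(u_1,u_2,u_3,v):u_1,u_2,u_3\le0\}$. For $u\in U$, formula (12) shows that replacing $\xi$ by $0$ does not decrease $u^Tt-q(t)$. So $M(u)$ contains a point with $\xi=0$. At this point $\zeta_1+\zeta_3=\zeta_1+\zeta_2=0$, so it lies in $F(e_2)\cap F(e_3)$. Thus (d) always holds for $e_2$ and $e_3$.

For $\tau=e_1$, let $u_1=0$. Then
$$\varphi(u)=\max_{K_1}\big((u_2+u_3)\eta+v^Tw-\psi\big)\le\tfrac14\max\{\theta_0(v),\theta_1(v)\}^2,$$
with equality if $u_2=u_3=0$. The face $F(e_1)$ is given by $\zeta_2+\zeta_3=0$, that is, by $\eta=\xi_2=\xi_3=0$. By (13), the maximum of $u^Tt-q(t)$ on this face is $\theta_0(v)^2/4$. Hence (d) holds for $e_1$ exactly when $\theta_1\le\theta_0$. $\square$

*Proof of Theorem 4.* We reduce from the following $\Pi_2^p$-complete problem [16, 18]. Given a conjunction $\Phi$ of clauses with three literals each, decide whether
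$$\forall y_1,\dots,y_r\ \ \exists y_{r+1},\dots,y_{r'}:\ \Phi(y). \tag{14}$$
We encode true by $1$ and false by $-1$, so that each literal is $y_j$ or $-y_j$. We may assume that $r\ge1$ and that $\Phi$ has at least one clause.

Let $b\in\mathbb R^m$ consist of $y_1,\dots,y_{r'}$, of $s_1,\dots,s_r$, and of two further coordinates for each clause. Let $Hb=0$ be the following homogeneous system. It contains the equations $s_j-s_1=0$ for $j=2,\dots,r$. For each clause, with literals $\lambda_1,\lambda_2,\lambda_3$ and further coordinates $z',z''$, it contains
$$\lambda_1+\lambda_2+\lambda_3+z'+z''-s_1=0.$$
For sign values and $s_1=1$, this equation can be solved in $z',z''\in\{\pm1\}$ exactly when the clause is satisfied.

Both $\Gamma_0$ and the system $Hb=0$ are invariant under $b\mapsto-b$. It follows that $\alpha\in\{\pm1\}^r$ extends to a satisfying assignment of $\Phi$ if and only if $Hb=0$ for some $(0,1,\alpha,b)\in\Gamma_0$.

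Let $\mu$ be the sum of the squares of the entries of $H$. Using Euclidean norms, set
$$Q(\alpha,b)=\mu(\|\alpha\|^2+\|b\|^2)-\|Hb\|^2,\qquad\kappa=\mu m,\qquad\Lambda=\mu(r+m)+1.$$
The form $Q$ is positive semidefinite, and
$$\psi=1+\|Hb\|^2\ \text{ on }\Gamma_0,\qquad\psi=1\ \text{ on }\Gamma_1.$$
The pair (9)–(11) is computed in polynomial time. By Lemma 3, it has all the properties listed in the theorem.

Suppose that (14) is true. For each $\alpha\in\{\pm1\}^r$, there are two points $(0,1,\alpha,\pm b)\in\Gamma_0$ with $\psi=1$. The value of $v^Tw$ at $(1,1,\alpha,0)\in\Gamma_1$ is the average of its values at these two points. Hence $\theta_1(v)\le\theta_0(v)$ for all $v$, and the pair is regular.

Suppose that (14) is false, and let $\alpha^*$ have no satisfying extension. Define $v$ by
$$v^Tw=(\alpha^*)^T\alpha-(r-1)h.$$
On $\Gamma_0\cup\Gamma_1$, this function equals $1$ if $\alpha=\alpha^*$ and is negative otherwise. At the points of $\Gamma_0$ with $\alpha=\alpha^*$, the integer vector $Hb$ is nonzero, so $\psi\ge2$. Thus $\theta_0(v)\le1/\sqrt2<1=\theta_1(v)$, and the pair is not regular. $\square$

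**Observation.** The decision version of nonconvex quadratic programming belongs to NP [17]. An oracle for it decides copositivity and strict copositivity on pointed polyhedral cones. By Theorem 4, a polynomial-time test for regularity that uses such an oracle would give $\Pi_2^p=\mathrm P^{\mathrm{NP}}$. Likewise, a general criterion whose violations have polynomially checkable certificates, as in Theorem 2, would give $\Pi_2^p=\mathrm{coNP}$. In both cases, the polynomial hierarchy would collapse.

## 6. Examples

**Example 1.** In [10, Section 6], $K=\mathbb R^2_+$ and $q(t)=bt_1t_2+\frac12t_2^2$ with $b>0$. Here $\mathcal B=\{\{1\}\}$ and $J(\{1\})=\{2\}$, so (E1) fails. This matrix also shows that the converse of Corollary 1 is false.

**Example 2.** On $\mathbb R_+^{2m+1}$, let
$$q=\sum_{i=1}^m\big(t_i\bar t_i+(t_i+\bar t_i-t_0)^2\big).$$
There are $2^m$ minimal supports. Each contains the coordinate $t_0$ and one coordinate from every pair $t_i,\bar t_i$, and $J(S)$ is the complement of $S$. An exchange switches the choice within one pair, so (E1) and (E2) hold. The recession terms can therefore always be omitted, although the matrix is not copositive-plus. In particular, it belongs to neither of the two cases in [10].

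**Example 3.** Condition (E2) does not follow from (E1). For $0<\vartheta<\pi/5$, let $D$ be the circulant matrix with first row
$$(1,\,-\cos\vartheta,\,\cos2\vartheta,\,\cos2\vartheta,\,-\cos\vartheta).$$
By [6, 7], it is copositive, and its minimal zeros are the positive multiples of the cyclic shifts of $\tau=(1,2\cos\vartheta,1,0,0)$. We have
$$(D\tau)_4=(D\tau)_5=\cos2\vartheta+\cos3\vartheta>0.$$
For $S=\{1,2,3\}$, both $S-1+4$ and $S-3+5$ belong to $\mathcal B$, so (E1) holds by cyclic symmetry. But $\{2,4,5\}\notin\mathcal B$, and the pair $(D,\mathbb R^5_+)$ is not regular.

**Example 4.** In Lemma 3, take $r=0$, $m=1$, $\kappa=1$, $\Lambda=3$ and $Q=\beta b^2$ with $0\le\beta<3$. Then $K\subset\mathbb R^5$ is given by (10), and
$$q=\zeta_1\zeta_2+\zeta_1\zeta_3+\zeta_2\zeta_3+3h^2-\beta b^2.$$
For $v=(v_1,v_2)$, we obtain
$$\theta_0(v)=\frac{\max\{0,v_1+|v_2|\}}{\sqrt{3-\beta}},\qquad\theta_1(v)=\frac{\max\{0,v_1\}}{\sqrt2}.$$
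Hence the pair is regular exactly when $\beta\ge1$. However, the cone $K$, the zeros $\tau$ and the vectors $D\tau$ do not depend on $\beta$. Theorems 2 and 3 use only these data. So no criterion based on the same data is valid for all pointed polyhedral cones, and this conclusion needs no complexity assumption.

## 7. Conclusion

For problem (1) with a pointed index cone, we have studied when the recession terms in the criterion of [10] are redundant. On the orthant, two exchange rules give a complete answer. On general cones, a linear inclusion gives the answer when the zeros generate at most two extreme rays. With three rays, the question is already $\Pi_2^p$-hard.

Theorem 4 is a lower bound only. We have not shown that the general problem belongs to $\Pi_2^p$, and we leave its exact complexity open.

## REFERENCES

1. Benoist J., Hiriart-Urruty J.-B. *What is the subdifferential of the closed convex hull of a function?* SIAM J. Math. Anal., vol. 27, pp. 1661–1679, 1996.
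2. Conitzer V. *The exact computational complexity of evolutionarily stable strategies*, Math. Oper. Res., vol. 44, pp. 783–792, 2019.
3. Cottle R.W., Pang J.-S., Stone R.E. *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
4. Eaves B.C. *On quadratic programming*, Management Science, vol. 17, pp. 698–711, 1971.
5. Goberna M.A., López M.A. *Linear Semi-Infinite Optimization*, Wiley, Chichester, 1998.
6. Hildebrand R. *The extreme rays of the 5×5 copositive cone*, Linear Algebra Appl., vol. 437, pp. 1538–1547, 2012.
7. Hildebrand R. *Minimal zeros of copositive matrices*, Linear Algebra Appl., vol. 459, pp. 154–174, 2014.
8. Klee V. *Extremal structure of convex sets*, Arch. Math., vol. 8, pp. 234–240, 1957.
9. Kostyukova O.I., Tchemisova T.V., Dudina O.S. *On the uniform duality in copositive optimization*, J. Optim. Theory Appl., 2024.
10. Kostyukova O., Tchemisova T., Kurdina M. *Existence theorem and optimality conditions for a class of convex semi-infinite problems with noncompact index sets*, Stat., Optim. Inf. Comput., vol. 5, no. 4, 2017. DOI 10.19139/soic.v5i4.362.
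11. Martínez-Legaz J.E., Noll D., Sosa W. *Non-polyhedral extensions of the Frank-and-Wolfe theorem*, arXiv:1805.03451, 2018.
12. Murty K.G., Kabadi S.N. *Some NP-complete problems in quadratic and nonlinear programming*, Math. Program., vol. 39, pp. 117–129, 1987.
13. Pataki G. *Bad semidefinite programs: they all look the same*, SIAM J. Optim., vol. 27, pp. 146–172, 2017.
14. Puente R., Vera de Serio V.N. *Locally Farkas–Minkowski linear inequality systems*, TOP, vol. 7, pp. 103–121, 1999.
15. Rockafellar R.T. *Convex Analysis*, Princeton University Press, Princeton, 1970.
16. Stockmeyer L.J. *The polynomial-time hierarchy*, Theoret. Comput. Sci., vol. 3, pp. 1–22, 1976.
17. Vavasis S.A. *Quadratic programming is in NP*, Inform. Process. Lett., vol. 36, pp. 73–77, 1990.
18. Wrathall C. *Complete sets and the polynomial-time hierarchy*, Theoret. Comput. Sci., vol. 3, pp. 23–33, 1976.

## Appendix

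**Proposition 1**

*For every $\bar t\in K$, the function $u\mapsto\varphi(u)-u^T\bar t$ attains its minimum.*

*Proof.* Let $G$ be the face of $K$ with $\bar t\in\operatorname{ri}G$. Choose $g$ such that $g^Tt\ge0$ on $K$ and $G=K\cap g^\perp$. Put
$$\varphi_G(u)=\sup_{t\in G}\,(u^Tt-q(t)).$$
The conjugate of $\varphi_G$ is the closed convex hull of $q|_G$. It lies between $0$ and $q$ on $G$ and equals $+\infty$ elsewhere. Hence it has a subgradient $\bar u$ at $\bar t$, and $\bar u$ minimizes $\varphi_G(u)-u^T\bar t$ [15, Theorems 23.4 and 23.5].

Since $\varphi_G(\bar u)$ is finite, $\bar u^T\tau\le0$ for all zeros $\tau\in G$. On the finitely many extreme rays of $C$ outside $G$, the function $g^Tt$ is positive. Therefore $\bar u-kg\in U$ for all large integers $k$. Choose $t^k\in M(\bar u-kg)$. For infinitely many $k$, these points lie in the relative interior of one face $G'$.

By (P3), the coordinate $\lambda$ is unbounded above on the polyhedron $\{(t,\lambda):t\in N(G',\bar u-\lambda g)\}$. So this polyhedron has a recession direction $(z,1)$, which means
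$$z\in G',\qquad t^TDz+g^Tt=0\quad\forall t\in G'. \tag{15}$$
For $t=z$, both terms in (15) are nonnegative, so $z$ is a zero. By (P1), both terms are then nonnegative for every $t\in G'$. It follows that $g\perp G'$, that is, $G'\subset G$.

Fix $k$ with $t^k\in G'$, and put $u^*=\bar u-kg$. Then $\varphi(u^*)=\varphi_G(\bar u)$ and $(u^*)^T\bar t=\bar u^T\bar t$. For every $u$,
$$\varphi(u)-u^T\bar t\ \ge\ \varphi_G(u)-u^T\bar t\ \ge\ \varphi_G(\bar u)-\bar u^T\bar t\ =\ \varphi(u^*)-(u^*)^T\bar t.\qquad\square$$
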